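\documentclass{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newenvironment{proof}[1][Proof.]{\noindent\textbf{#1} }{\hfill$\Box$\par\medskip}

\newcommand{\herbrand}{\mathcal{H}}
\newcommand{\assm}{\mathit{assm}}
\newcommand{\conc}{\mathit{conc}}
\newcommand{\vul}{\mathit{vul}}
\newcommand{\Args}{\mathit{Args}}
\newcommand{\Stb}{\mathit{Stb}}
\newcommand{\naf}{\mathit{not}~}

\title{Partial Stable Argumentation Semantics\\ for Extended Logic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Schweimeier and Schroeder proved that the paraconsistent well-founded model of an extended logic program is given by the least fixpoint of one of 25 acceptability operators. We extend this equivalence to all fixpoints, and to 21 of the 25 operators: for each of them, the fixpoints are order-isomorphic to an explicitly described class of models of the program. The other four operators can have doubly exponentially many fixpoints, so no such equivalence exists for them. Among the 21, checking a consistent model of a finite ground program is polynomial for four operators and coNP-complete for seventeen. We also show that the operators yield exactly 25 complete, ten preferred and six stable semantics.
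\end{abstract}

\section{Introduction}

A logic program with default negation can be read as a debate. Derivations are arguments, and one derivation attacks another by proving something which the other assumes to be unprovable. For normal programs, this reading recovers the standard semantics. Dung~\cite{Dun95} obtained the well-founded and the stable models in this way, and Wu, Caminada and Gabbay~\cite{WCG09} showed that partial stable models correspond to complete extensions. Further correspondences are given in~\cite{CSAD15,ACS24}.

Extended logic programs~\cite{GL90,AP96} also have explicit negation. An argument may then be {\em undercut} on an assumption or {\em rebutted} on a conclusion~\cite{Dun93,PS97}. Schweimeier and Schroeder~\cite{SS02,SS05} combine these into five notions of attack. Giving a notion $x$ to the opponent and a notion $y$ to the proponent yields 25 acceptability operators $F_{x/y}$, among them those of Dung~\cite{Dun93} and, without priorities, of Prakken and Sartor~\cite{PS97}. Their main theorem concerns the pair $u/a$, where the opponent undercuts and the proponent undercuts or rebuts. It says that the least fixpoint of $F_{u/a}$ gives the paraconsistent version of WFSX, the well-founded semantics with explicit negation~\cite{PA92,ADP95,DP95}. They note analogous descriptions of the least fixpoints for $u/u$, $a/u$ and $a/a$, and they ask what happens to preferred and stable extensions when the notion of attack is varied.

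Beyond least fixpoints, the closest earlier results concern single semantics. Dung~\cite{Dun93} relates stable extensions to answer sets. Alferes, Dung and Pereira~\cite{ADP93} relate WFSX to complete scenaria, which are built from sets of assumptions, for non-contradictory programs. We know of no treatment of all fixpoints across the different notions of attack. The difficulty is that three of the five notions disregard certain attacks when the target undercuts the attacker. What a set of arguments attacks is then not determined by its conclusions, and the usual passage from arguments to literals is unavailable.

We overcome this by showing that the relation $x \cup y^{-1}$ controls when fixpoints can be transferred between operators. Our results are as follows.
\begin{itemize}
\item For every program and for 21 of the 25 pairs, the fixpoints of $F_{x/y}$ are order-isomorphic to a class of models of the program (Theorem~\ref{thm:main}). For $u/a$ these are all the paraconsistent partial stable models, and the theorem of~\cite{SS02} is the statement about least elements. One half of the correspondence also covers priorities which orient conflicts without erasing them (Corollary~\ref{cor:priorities}).
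\item The list of 21 pairs cannot be enlarged (Theorem~\ref{thm:count}). For 17 of them the models are subject to a side condition, and checking consistent models is coNP-complete (Theorem~\ref{thm:conp}).
\item We determine all inclusions between the 25 complete semantics, and all equalities between the preferred and between the stable semantics (Theorems~\ref{thm:complete}--\ref{thm:stable}). This answers the question above, for extensions which are required to contain no undercut and no rebut.
\end{itemize}

Section~\ref{sec:elp} introduces arguments, attacks and extensions, and Section~\ref{sec:relationship} compares the resulting semantics. Section~\ref{sec:models} defines the models. The equivalence is proved in Section~\ref{sec:equivalence}, and its limits are established in Section~\ref{sec:limits}.

\section{Extended Logic Programming and Argumentation}
\label{sec:elp}

Arguments, attacks and acceptability are taken from~\cite{SS02}. The notions of extension are adapted from~\cite{Dun93,Dun95}.

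\subsection{Arguments}

\begin{definition}
An {\em objective literal} is an atom $p$ or its explicit negation $\neg p$, with $\neg\neg p=p$. A {\em program} is a finite or infinite set of ground rules
$$L_0 \gets L_1,\dots,L_m,\naf L_{m+1},\dots,\naf L_{m+n} \qquad (m,n\ge 0)$$
over objective literals $L_i$. We call $L_0$ the {\em head} and $L_1,\dots,L_m$ the {\em premises} of the rule.
\end{definition}

\begin{definition}
An {\em argument} of $P$ is a finite sequence $A$ of rules of $P$ in which each premise of a rule is the head of a later rule. Its {\em conclusions} $\conc(A)$ are the heads of its rules, and $\assm(A)$ is the set of objective literals $L$ such that $\naf L$ occurs in $A$. An argument is {\em minimal} if it has a conclusion $L$ such that no proper subsequence is an argument with conclusion $L$. The set of minimal arguments of $P$ is $\Args_P$.
\end{definition}

As in~\cite{SS02}, the semantics use minimal arguments only, and outside the Appendix ``argument'' will mean a member of $\Args_P$. For $S\subseteq\Args_P$ we put $\conc(S)=\bigcup_{A\in S}\conc(A)$.

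\subsection{Notions of Attack}

\begin{definition}
A {\em notion of attack} $x$ assigns to each program $P$ a binary relation on $\Args_P$. If $(B,A)\in x$, then $B$ {\em $x$-attacks} $A$, and so does every set containing $B$. Undercut $u$ and rebut $r$ are given by
\begin{align*}
(B,A)\in u &\quad\mbox{iff}\quad \conc(B)\cap\assm(A)\neq\emptyset,\\
(B,A)\in r &\quad\mbox{iff}\quad \conc(B)\cap\neg\conc(A)\neq\emptyset.
\end{align*}
The five {\em standard} notions are undercut $u$, attack $a=u\cup r$, defeat $d=u\cup(r-u^{-1})$, strong attack $sa=a-u^{-1}$ and strong undercut $su=u-u^{-1}$. A pair $x/y$ of standard notions is {\em doubly strong} if $x,y\in\{sa,su\}$.
\end{definition}

Inclusions and equations between notions are meant to hold for all programs. The standard notions differ in three kinds of pairs:
$$\mu=u\cap u^{-1},\qquad \rho=r-(u\cup u^{-1}),\qquad \kappa=(r\cap u^{-1})-u.$$
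These are the mutual undercuts, the pure rebuts, and the rebuts which are answered by a strong undercut. We have disjoint unions
$$u=su\cup\mu,\quad sa=su\cup\rho,\quad d=su\cup\mu\cup\rho,\quad a=su\cup\mu\cup\rho\cup\kappa.$$

\begin{definition}
The {\em conflict relation} of two notions $x,y$ is $c(x,y)=x\cup y^{-1}$. The {\em base} $z^*$ of a standard notion $z$ is $a$ if $z\in\{a,d,sa\}$, and $u$ if $z\in\{u,su\}$.
\end{definition}

The relations $\mu$ and $\rho$ are symmetric, and $\kappa\subseteq su^{-1}$. Hence for standard notions
\begin{equation}\label{eq:conflict}
c(x,y)=su\cup su^{-1}\cup\bigl((x\cup y)\cap(\mu\cup\rho)\bigr).
\end{equation}
Directly from the definitions, we also have
\begin{equation}\label{eq:base}
z^*-u^{-1}\subseteq z\subseteq z^*.
\end{equation}

\subsection{Acceptability and Extensions}

Let $N_z S$ be the set of arguments which are not $z$-attacked by $S$. An argument is {\em $x/y$-acceptable} wrt.\ $S$ if $S$ $y$-attacks each of its $x$-attackers. Thus the set of acceptable arguments is
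$$F_{x/y}(S)=N_xN_yS.$$
For a single attack relation this factorisation is familiar~\cite{Dun95,GM18}. The operator $F_{x/y}$ is monotone, and its least fixpoint $J_{x/y}$ is the set of {\em justified} arguments of~\cite{SS02}.

\begin{definition}
A set $S\subseteq\Args_P$ is {\em conflict-free} if $S\subseteq N_aS$. It is
\begin{enumerate}
\item an {\em $x/y$-fixpoint} if $S=F_{x/y}(S)$;
\item {\em $x/y$-admissible} if it is conflict-free and $S\subseteq F_{x/y}(S)$;
\item an {\em $x/y$-complete extension} if it is a conflict-free $x/y$-fixpoint;
\item an {\em $x/y$-preferred extension} if it is a maximal $x/y$-admissible set;
\item an {\em $x/y$-stable extension} if it is $x/y$-complete and $S=N_yS$.
\end{enumerate}
\end{definition}

Fixpoints with conflicts are needed for paraconsistent reasoning. For instance, the only $u/a$-fixpoint of the program $\{p,\neg p\}$ contains both arguments.

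\section{Relationships of Notions of Extension}
\label{sec:relationship}

This section compares the semantics obtained from different pairs $x/y$. The following proposition is also the basis of the equivalence theorem. It says that a fixpoint survives when both players receive additional attacks, provided that the conflict relation stays the same.

\begin{proposition}\label{prop:transfer}
Let $x\subseteq x'$ and $y\subseteq y'$ be arbitrary notions of attack with $c(x,y)=c(x',y')$. Then every $x/y$-fixpoint $S$ is an $x'/y'$-fixpoint, and $N_yS=N_{y'}S$.
\end{proposition}

\begin{proof}
Put $S'=N_yS$, so that $S=N_xS'$. No pair $(B,A)\in S'\times S$ belongs to $x$, because $S=N_xS'$. None belongs to $y^{-1}$, because $S'=N_yS$. Hence none belongs to $c(x,y)=x'\cup y'^{-1}$, which means that $S\subseteq N_{x'}S'$ and $S'\subseteq N_{y'}S$. The reverse inclusions follow from $x\subseteq x'$ and $y\subseteq y'$.
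\end{proof}

The case $x=y$, $x'=y'$ is that of resolving mutual attacks in a single attack graph, as studied by Modgil~\cite{Mod06} and by Baroni, Dunne and Giacomin~\cite{BDG11}.

To separate the semantics, we need arguments which can attack but are never accepted. They are provided by the odd loop
$$\Omega=\{c_1\gets\naf c_2,\quad c_2\gets\naf c_3,\quad c_3\gets\naf c_1\}.$$

\begin{proposition}\label{prop:blocked}
Let $x,y$ be standard. Suppose that $\Omega\subseteq P$, and that outside $\Omega$ the atoms $c_i$ occur only in the form $\naf c_1$. Call $A$ {\em blocked} if $\assm(A)$ contains some $c_i$. Then:
\begin{enumerate}
\item If $S$ contains none of the three arguments of $\Omega$, then $F_{x/y}(S)$ contains no blocked argument.
\item No $x/y$-admissible set contains a blocked argument.
\end{enumerate}
\end{proposition}

\begin{proof}
The arguments of $\Omega$ form a cycle of strong undercuts and have no other attackers. Every blocked argument is strongly undercut by one of them. This gives 1. An argument of $\Omega$ undercuts its only possible defender, so it belongs to no admissible set. Now 2 follows from 1.
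\end{proof}

\begin{figure}[htbp]
\centering\small
$\begin{array}{c|l|l|l|l}
 & P_\mu & P_\rho & P_\kappa & P_0\\\hline
A & p\gets\naf q & p & p\gets\naf\neg p & p\\
B & q\gets\naf p,\naf c_1 & \neg p\gets\naf c_1 & \neg p\gets\naf c_1 & \neg p\gets\naf p,\naf c_1\\
D & g\gets\naf q & g\gets\naf\neg p & g\gets\naf\neg p &
\end{array}$
\caption{Examples. Each program also contains $\Omega$.}
\label{fig:ex}
\end{figure}

\begin{example}\label{ex:tests}
Let $x,y$ be standard and $t\in\{\mu,\rho,\kappa\}$. In the program $P_t$ of Figure~\ref{fig:ex} we have $(A,B)\in t$ and $(B,D)\in su$. All arguments except $A$ and $D$ are blocked, and $B$ is the only attacker of these two. For $S\subseteq\{A,D\}$ we therefore have $F_{x/y}(S)\subseteq\{A,D\}$, and
\begin{align*}
D\in F_{x/y}(S)&\quad\mbox{iff}\quad A\in S\mbox{ and }t\subseteq y,\\
A\in F_{x/y}(S)&\quad\mbox{iff}\quad (B,A)\notin x,\mbox{ or }(A\in S\mbox{ and }t\subseteq y).
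\end{align*}
This has the following consequences.
\begin{enumerate}
\item[(a)] $\{A,D\}$ is complete iff $t\subseteq y$. If $t\not\subseteq y$, no admissible set contains $D$.
\item[(b)] For $t\in\{\mu,\rho\}$, the empty set is complete iff $t\subseteq x$.
\item[(c)] For $t\in\{\mu,\rho\}$, the set $\{A\}$ is complete iff $t\not\subseteq x$ and $t\not\subseteq y$. If $t\not\subseteq y$, it is admissible iff $t\not\subseteq x$.
\end{enumerate}
In $P_0$ only $A$ is not blocked, its only attacker is $B$, and $(B,A)\in\kappa$. Hence:
\begin{enumerate}
\item[(d)] In $P_0$, the empty set is complete iff $\kappa\subseteq x$.
\end{enumerate}
\end{example}

\begin{theorem}\label{thm:complete}
For standard notions $x,y,x',y'$ the following are equivalent.
\begin{enumerate}
\item $x\subseteq x'$, $y\subseteq y'$ and $c(x,y)=c(x',y')$.
\item In every program, each $x/y$-fixpoint is an $x'/y'$-fixpoint.
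\item In every program, each $x/y$-complete extension is $x'/y'$-complete.
\end{enumerate}
In particular, the 25 complete semantics are pairwise distinct.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:transfer} shows that 1 implies 2, and clearly 2 implies 3. Assume 3 and use Example~\ref{ex:tests}. Part (a) gives $y\subseteq y'$, and parts (b) and (d) give $x\subseteq x'$. By (c), if $\mu$ or $\rho$ is missing from $x\cup y$, then it is also missing from $x'\cup y'$. So $c(x,y)=c(x',y')$ by~(\ref{eq:conflict}).
\end{proof}

The hierarchy thus has four components, with greatest elements $a/a$, $u/u$, $sa/sa$ and $su/su$, and with 18, 3, 3 and 1 members. None of the equalities between least fixpoints proved in~\cite{SS02} extends to complete extensions. Preferred and stable semantics, however, do collapse in part.

\begin{theorem}\label{thm:preferred}
Two standard pairs $x/y$ and $x'/y'$ have the same preferred extensions in every program iff $y=y'$ and $c(x,y)=c(x',y')$. There are exactly ten preferred semantics:
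$$\begin{array}{lll}
x/a\ \ (\mbox{any }x), & x/d\ \ (\mbox{any }x), & \\
a/u=d/u=sa/u,\quad & u/u=su/u, & \\
a/sa=d/sa=u/sa,\quad & sa/sa=su/sa,\quad & \\
a/su=d/su, & u/su,\quad sa/su, & su/su.
\end{array}$$
\end{theorem}

\begin{proof}
If $A\in S$ and $(B,A)\in y^{-1}$, then $S$ $y$-attacks $B$. Hence $S\subseteq F_{x/y}(S)$ iff $S$ $y$-attacks every $B$ such that $(B,A)\in c(x,y)$ for some $A\in S$. So admissibility depends only on $y$ and $c(x,y)$.

Conversely, by Example~\ref{ex:tests}(a), $D$ belongs to a preferred extension of $P_t$ iff $t\subseteq y$. This determines $y$. For $t\in\{\mu,\rho\}$ with $t\not\subseteq y$, parts (a) and (c) show that $A$ belongs to a preferred extension iff $t\not\subseteq x$. This determines $c(x,y)$ by~(\ref{eq:conflict}), which also yields the list.
\end{proof}

\begin{theorem}\label{thm:stable}
For standard $z$, let $\Stb_z$ be the family of conflict-free sets $S$ with $S=N_zS$. For standard $x,y$, the family of $x/y$-stable extensions is $\Stb_x\cap\Stb_y$. There are exactly six stable semantics, namely the five $\Stb_z$ and $\Stb_u\cap\Stb_{sa}$.
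\end{theorem}

\begin{proof}
If $S=N_yS$, then $F_{x/y}(S)=N_xS$. This proves the first claim. If $z\subseteq z'$ and $S\in\Stb_z$, then $S\subseteq N_aS\subseteq N_{z'}S\subseteq N_zS=S$, so $S\in\Stb_{z'}$. Since $u$ and $sa$ are the only incomparable standard notions, only the six listed semantics arise.

Consider the programs
$$\{p\gets\naf q,\ q\gets\naf p\},\qquad\{p,\ \neg p\},\qquad\{p\gets\naf\neg p,\ \neg p\}.$$
The set containing just the argument for $p$ belongs to $\Stb_z$ iff $z$ includes $\mu$, $\rho$ and $\kappa$, respectively. This separates all six semantics, except for $\Stb_{su}$ and $\Stb_u\cap\Stb_{sa}$. These two differ on $\{p\gets\naf q,\ q\gets\naf p,\ \neg q\}$. There, the set of the arguments for $p$ and $\neg q$ undercuts and strongly attacks the third argument, but does not strongly undercut it.
\end{proof}

\section{Partial stable semantics}
\label{sec:models}

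We first recall the models underlying WFSX, following~\cite{ADP95,AP96}, and then define their counterparts for the other pairs.

\begin{definition}
Let $\herbrand$ be the set of objective literals over the atoms of $P$. For $V\subseteq\herbrand$, delete from $P$ each rule containing $\naf L$ with $L\in V$, and delete all literals $\naf L$ from the other rules. The least set closed under the resulting rules is $\Gamma V$; here $p$ and $\neg p$ count as unrelated atoms. The {\em semi-normal} program $P_s$ adds $\naf\neg L$ to each rule with head $L$, and $\Gamma_s$ is the operator $\Gamma$ of $P_s$. We also write $\Gamma_u=\Gamma$ and $\Gamma_a=\Gamma_s$.
\end{definition}

For $T,U\subseteq\herbrand$, we write $\langle T,U\rangle$ for the {\em pseudo-interpretation} $T\cup\naf(\herbrand-U)$. The literals in $T$ are true, and those outside $U$ are false. Pseudo-interpretations are ordered by inclusion. We call $\langle T,U\rangle$ {\em consistent} if $T\subseteq U$ and $T\cap\neg T=\emptyset$, and {\em total} if it is consistent and $T=U$.

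\begin{definition}
A {\em paraconsistent partial stable model} is a pseudo-interpretation $\langle T,U\rangle$ with $T=\Gamma U$ and $U=\Gamma_sT$. The least one is the {\em paraconsistent well-founded model} $WFM_p(P)$. The consistent ones are the {\em partial stable models}. A {\em consistent answer set} is a set $T=\Gamma T$ with $T\cap\neg T=\emptyset$.
\end{definition}

For the notions $d$, $sa$ and $su$, a derivation may use its own conclusions to disable rules which would refute it. For an argument $A$, let $P^A$ be $P$ without the rules containing $\naf L$ for some $L\in\conc(A)$. Let $\Gamma^A_w$ be the operator $\Gamma_w$ of $P^A$, for $w\in\{u,a\}$. Put
$$\vul_u(A)=\assm(A),\qquad\vul_a(A)=\assm(A)\cup\neg\conc(A).$$

\begin{definition}\label{def:delta}
Let $z$ be standard, $w\in\{u,a\}$ and $V\subseteq\herbrand$. Then $\Delta_{z,w}V$ is the set of conclusions of those arguments $A$ which satisfy
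$$\begin{array}{ll}
\vul_z(A)\cap\Gamma_wV=\emptyset & \mbox{if }z\in\{u,a\},\\[0.5ex]
\vul_{z^*}(A)\cap\Gamma^A_wV=\emptyset & \mbox{if }z\in\{su,sa\},\\[0.5ex]
\assm(A)\cap\Gamma_wV=\emptyset\mbox{ and }\neg\conc(A)\cap\Gamma^A_wV=\emptyset\quad & \mbox{if }z=d.
\end{array}$$
\end{definition}

\begin{definition}\label{def:model}
For standard $x,y$, an {\em $x/y$-model} of $P$ is a pseudo-interpretation $\langle T,U\rangle$ such that
\begin{align}
T&=\Gamma_{x^*}U, & U&=\Gamma_{y^*}T,\label{eq:alt}\\
\Delta_{x,y^*}T&\subseteq T, & \Delta_{y,x^*}U&\subseteq U.\label{eq:side}
\end{align}
\end{definition}

\section{Equivalence of argumentation semantics and partial stable semantics}
\label{sec:equivalence}

We now show that fixpoints and models correspond to each other, for contradictory as well as non-contradictory programs. A set of arguments makes its conclusions true, and it makes a literal false when it $y$-attacks every argument with that conclusion.

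\begin{definition}
$M_y(S)=\langle\conc(S),\conc(N_yS)\rangle$.
\end{definition}

In this notation, the main theorem of~\cite{SS02} is $M_a(J_{u/a})=WFM_p(P)$.

For $w\in\{u,a\}$ and $V\subseteq\herbrand$, let
$$\Args_w(V)=\{A\in\Args_P\mid\vul_w(A)\cap V=\emptyset\}.$$
The next proposition connects these sets with the operators of Section~\ref{sec:models}. Its first part is a form of the proposition on $\Gamma$ and $\Gamma_s$ in~\cite{SS02}.

\begin{proposition}\label{prop:model-arg}
Let $w\in\{u,a\}$ and let $z$ be standard.
\begin{enumerate}
\item $\conc(\Args_w(V))=\Gamma_wV$.
\item $N_wS=\Args_w(\conc(S))$.
\item $\Delta_{z,w}V=\conc(N_z\Args_w(V))$.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

It follows that $\Delta_{z,w}=\Gamma_z\Gamma_w$ for $z\in\{u,a\}$. Hence (\ref{eq:alt}) implies (\ref{eq:side}) whenever $x,y\in\{u,a\}$. In particular, the $u/a$-models are the paraconsistent partial stable models of $P$, and the $a/a$-models are those of $P_s$.

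The passage from fixpoints to solutions of (\ref{eq:alt}) is not confined to the standard notions.

\begin{theorem}\label{thm:embed}
Let $v,w\in\{u,a\}$, and let $x\subseteq v$ and $y\subseteq w$ be arbitrary notions of attack with $c(x,y)=c(v,w)$. If $S$ is an $x/y$-fixpoint and $M_y(S)=\langle T,U\rangle$, then
$$S=\Args_v(U),\qquad N_yS=\Args_w(T),\qquad T=\Gamma_vU,\qquad U=\Gamma_wT.$$
For $x/y$-fixpoints $S_1,S_2$, we have $S_1\subseteq S_2$ iff $M_y(S_1)\subseteq M_y(S_2)$.
\end{theorem}

\begin{proof}
Put $S'=N_yS$. Proposition~\ref{prop:transfer} gives
\begin{equation}\label{eq:pair}
S=N_vS',\qquad S'=N_wS.
\end{equation}
By Proposition~\ref{prop:model-arg}(2), $S=\Args_v(U)$ and $S'=\Args_w(T)$. Taking conclusions gives the other two equations. The map $M_y$ is monotone, since $N_y$ reverses inclusions. Conversely, let $M_y(S_i)=\langle T_i,U_i\rangle$. If $M_y(S_1)\subseteq M_y(S_2)$, then $U_2\subseteq U_1$, and so $S_1=\Args_v(U_1)\subseteq\Args_v(U_2)=S_2$.
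\end{proof}

For standard notions we can determine the image exactly. This is our main result.

\begin{theorem}\label{thm:main}
Let $P$ be an extended logic program, and let $x/y$ be one of the 21 standard pairs which are not doubly strong.
\begin{enumerate}
\item $M_y$ is an order isomorphism from the $x/y$-fixpoints onto the $x/y$-models of $P$, with inverse $\langle T,U\rangle\mapsto\Args_{x^*}(U)$. In particular, $M_y(J_{x/y})$ is the least $x/y$-model.
\item $M_y$ maps the $x/y$-complete extensions bijectively onto the consistent $x/y$-models.
\item $M_y$ maps the $x/y$-stable extensions bijectively onto the total $x/y$-models.
\end{enumerate}
Part 3 holds for the four doubly strong pairs as well.
\end{theorem}

\begin{proof}
{\it From fixpoints to models.}
Since $x/y$ is not doubly strong, $x\cup y$ includes $\mu$. Moreover, a standard notion includes $\rho$ iff its base does. So $c(x,y)=c(x^*,y^*)$ by~(\ref{eq:conflict}), and Theorem~\ref{thm:embed} applies with $v=x^*$ and $w=y^*$.

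Let $S$ be a fixpoint, $S'=N_yS$ and $M_y(S)=\langle T,U\rangle$. Then (\ref{eq:alt}) holds, $S=\Args_{x^*}(U)$ and $S'=\Args_{y^*}(T)$. By Proposition~\ref{prop:model-arg}(3),
$$\Delta_{x,y^*}T=\conc(N_xS')=T,\qquad\Delta_{y,x^*}U=\conc(N_yS)=U.$$
Thus $M_y$ is an order embedding of the fixpoints into the models.

\medskip\noindent
{\it From models to fixpoints.}
Let $\langle T,U\rangle$ be an $x/y$-model, and put $S=\Args_{x^*}(U)$ and $S'=\Args_{y^*}(T)$. By (\ref{eq:alt}) and Proposition~\ref{prop:model-arg},
$$\conc(S)=T,\qquad\conc(S')=U,\qquad S=N_{x^*}S',\qquad S'=N_{y^*}S.$$
As $x\subseteq x^*$, we have $S\subseteq N_xS'$. For the converse, let $A\in N_xS'$. By Proposition~\ref{prop:model-arg}(3) and (\ref{eq:side}),
$$\conc(A)\subseteq\Delta_{x,y^*}T\subseteq T.$$
Every $B\in S'$ satisfies $\assm(B)\cap T=\emptyset$, so $A$ undercuts no member of $S'$. By (\ref{eq:base}), any $x^*$-attack on $A$ from $S'$ would therefore be an $x$-attack. There is no such attack, so $A\in N_{x^*}S'=S$.

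This proves $S=N_xS'$. Exchanging $(x,S,T)$ with $(y,S',U)$ proves $S'=N_yS$. Hence $S$ is a fixpoint with $M_y(S)=\langle T,U\rangle$, and part 1 follows.

\medskip\noindent
{\it Complete extensions.}
Let $S$, $S'$, $T$ and $U$ be related as above. If $S$ is conflict-free, then $S\subseteq N_aS\subseteq S'$, so $T\subseteq U$. Also $T\cap\neg T=\emptyset$, as there is no rebut within $S$. Conversely, let $\langle T,U\rangle$ be consistent. Then there is no rebut within $S$. There is no undercut either, since $\assm(A)\cap T\subseteq\assm(A)\cap U=\emptyset$ for all $A\in S$.

\medskip\noindent
{\it Stable extensions.}
If $S$ is stable, then its model is consistent and $S=S'$, so $T=U$. Conversely, let the model be total. Then $S$ is complete, $S=\Args_{x^*}(T)$ and $S'=\Args_{y^*}(T)$. If $x^*=y^*$, this gives $S=S'$. Otherwise one of the equations (\ref{eq:alt}) reads $T=\Gamma_uT$. Each $A\in\Args_u(T)$ then has $\conc(A)\subseteq T$, and hence $\neg\conc(A)\cap T=\emptyset$. So $\Args_u(T)=\Args_a(T)$, and again $S=S'$.

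Finally, the assumption that $x/y$ is not doubly strong was used only to obtain the equations (\ref{eq:pair}). For a stable extension they hold without it, because $S'=S$ and
$$S\subseteq N_aS\subseteq N_{z^*}S\subseteq N_zS=S\qquad\mbox{for }z\in\{x,y\}.$$
So part 3 holds for all standard pairs.
\end{proof}

\begin{corollary}\label{cor:wfsx}
For every extended logic program, $M_a$ is an order isomorphism from the $u/a$-fixpoints onto the paraconsistent partial stable models. It sends
\begin{enumerate}
\item $J_{u/a}$ to $WFM_p(P)$;
\item the (maximal) $u/a$-complete extensions onto the (maximal) partial stable models;
\item the $u/a$-stable extensions onto the models $\langle T,T\rangle$ where $T$ is a consistent answer set.
\end{enumerate}
No other standard pair has, in every program, the same conclusion sets of complete extensions as $u/a$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}. For 3, a total $u/a$-model satisfies $T=\Gamma T$. Conversely, for a consistent answer set $T$ we have $\Args_u(T)=\Args_a(T)$, as in the last proof, and hence $\Gamma_sT=\Gamma T=T$.

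By Example~\ref{ex:tests}, any two standard pairs have different complete extensions in some program of Figure~\ref{fig:ex}. In these programs every set of arguments is determined by its conclusions. This proves the last claim.
\end{proof}

Item 1 is the theorem of~\cite{SS02}. Items 2 and 3 are the counterparts, for $u/a$ and minimal arguments, of the results on scenaria~\cite{ADP93} and answer sets~\cite{Dun93}.

\begin{remark}
1. The pairs $u/d$ and $u/sa$ have the same least fixpoint as $u/a$~\cite{SS02}, but they select only some of the partial stable models. In $P_\kappa$, both miss the model in which $p$ and $g$ are true.

\noindent
2. A $u/a$-preferred extension need not be $u/a$-complete, as the program $\{p,\neg p\}$ shows. By Theorem~\ref{thm:preferred}, the $u/a$-preferred extensions are the preferred extensions of the attack graph $(\Args_P,a)$, which are its maximal complete extensions~\cite{Dun95}. By Theorem~\ref{thm:main} for $a/a$, they correspond to the maximal partial stable models of $P_s$.
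\end{remark}

Priorities are often used to discard one direction of a mutual attack. For example, with fixed priorities and no strict rules, Prakken and Sartor~\cite{PS97} keep all undercuts, and they keep each pure rebut in at least one direction. Their opponent uses the resulting relation, and their proponent uses its asymmetric part. Priorities of this kind can only select among the models of $P_s$.

\begin{corollary}\label{cor:priorities}
Let $x\subseteq a$ be any notion of attack with $x\cup x^{-1}=a\cup a^{-1}$, and let $y$ be $x$ or $x-x^{-1}$. Then $M_y$ is an order embedding of the $x/y$-fixpoints of $P$ into the paraconsistent partial stable models of $P_s$.
\end{corollary}

\begin{proof}
In both cases $c(x,y)=x\cup x^{-1}=c(a,a)$, so Theorem~\ref{thm:embed} applies.
\end{proof}

\section{Limits of the equivalence}
\label{sec:limits}

Theorem~\ref{thm:main} excludes four pairs, imposes the side condition (\ref{eq:side}), and uses two attack relations. We consider these three features in turn.

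\begin{theorem}\label{thm:count}
For each $n\ge1$ there is a program with $16n+4$ rules and $12n+4$ atoms which has at least $2^{2^n}$ $x/y$-complete extensions for every doubly strong pair $x/y$.
\end{theorem}

\begin{proof}
The idea is to build $2^n$ independent four-cycles of strong undercuts. For $k\in\mathbb{Z}_4$, $1\le i\le n$ and $b\in\{0,1\}$, take the rules
\begin{align*}
s_{k,0}&\gets\naf s_{k-1,n},\\
l_{k,i,b}&\gets s_{k,i-1},\ \naf l_{k+1,i,1-b},\\
s_{k,i}&\gets l_{k,i,b}.
\end{align*}
There is no explicit negation, so $sa=su$, and all four pairs have the same operator $F$.

Every argument is a chain of rules with a common first index $k$ in their heads, which we call its {\em level}. The chain ends in the rule for $s_{k,0}$. It fixes a possibly empty sequence of bits $b_1,\dots,b_j$ through its conclusions $l_{k,i,b_i}$. Call it {\em full} if it concludes $s_{k,n}$. There is one full argument $X_{k,\beta}$ for each level $k$ and each $\beta\in\{0,1\}^n$.

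Undercuts occur only between adjacent levels. If $Y$ has level $k-1$ and $Z$ has level $k$, then
\begin{itemize}
\item $Y$ undercuts $Z$ iff $Y$ is full;
\item $Z$ undercuts $Y$ iff they disagree on a bit which both fix.
\end{itemize}
Hence an argument of level $k$ is strongly undercut by $X_{k-1,\beta}$ whenever $\beta$ extends its bits. Moreover, the only strong undercutter of $X_{k,\beta}$ is $X_{k-1,\beta}$, since $X_{k,\beta}$ undercuts every argument of level $k+1$.

For $W\subseteq\{0,1\}^n$, let $S_W=\{X_{0,\beta},X_{2,\beta}\mid\beta\in W\}$. Let $R_W$ consist of $S_W$ and all arguments of levels 0 and 2 which are not full. The arguments $X_{0,\beta}$ and $X_{2,\beta}$ defend each other, so $S_W\subseteq F(S_W)$.

Now let $Z\in F(R_W)$ have level $k$, and let $\beta$ extend its bits. Then $R_W$ strongly undercuts $X_{k-1,\beta}$, so $X_{k-2,\beta}\in R_W$. Thus $k$ is even and $\beta\in W$, which gives $Z\in R_W$. We have shown that $F(R_W)\subseteq R_W$.

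The monotone operator $F$ therefore maps the interval between $S_W$ and $R_W$ into itself, and has a fixpoint in it. This fixpoint is conflict-free, because it contains only even levels. Its full arguments determine $W$, so different sets $W$ give different complete extensions.
\end{proof}

A program with $h$ atoms has $2^{4h}$ pseudo-interpretations. So these extensions cannot be mapped injectively to the pseudo-interpretations of any program with fewer than $2^{n-2}$ atoms. In particular, parts 1 and 2 of Theorem~\ref{thm:main} fail for the doubly strong pairs, whichever pseudo-interpretations are chosen as models.

Next, we show that unless $\mathrm{P}=\mathrm{NP}$, condition (\ref{eq:side}) cannot be replaced by a polynomial-time test for any of the 17 pairs where it is needed.

\begin{theorem}\label{thm:conp}
Let $x/y$ be a standard pair which is not doubly strong. Given a finite program $P$ and $T\subseteq\herbrand$, consider the problem of deciding whether $\langle T,\Gamma_{y^*}T\rangle$ is a consistent $x/y$-model. It is in $\mathrm{P}$ if $x,y\in\{u,a\}$, and it is $\mathrm{coNP}$-complete for each of the other 17 pairs.
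\end{theorem}

\begin{proof}
{\it Upper bounds.}
Consistency and (\ref{eq:alt}) can be checked in polynomial time. For $x,y\in\{u,a\}$ nothing else is required. In general, a violation of (\ref{eq:side}) is witnessed by one minimal argument satisfying a condition of Definition~\ref{def:delta}. That condition can be checked in polynomial time. By Proposition~\ref{prop:minimal} in the Appendix, the argument has at most $|\herbrand|$ rules, and its minimality can be checked in polynomial time too.

\medskip\noindent
{\it Lower bounds.}
By Theorem~\ref{thm:main}, the question is whether $T$ is the conclusion set of a complete extension. Let $\varphi$ be a CNF formula in $n$ variables. Regard each clause $K$ as the set of pairs $(i,b)$ such that giving value $b$ to variable $i$ satisfies $K$. For $z\in\{d,sa,su\}$ we build a program from the rules
\begin{align*}
&l_{i,b}\gets s_{i-1},\qquad s_i\gets l_{i,b} &&(1\le i\le n,\ b\in\{0,1\}),\\
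&e\gets\{\naf l_{i,b}\mid(i,b)\in K\} &&(K\mbox{ a clause of }\varphi),
\end{align*}
and one rule for $s_0$. If $z\in\{sa,su\}$, then $e$ is a new atom and this rule is $s_0\gets\naf e$. If $z=d$, then $e$ is the literal $\neg s_0$ and the rule is the fact $s_0$.

The arguments are the one-rule {\em clause arguments} $C_K$, and the {\em chains} ending in the rule for $s_0$. A chain assigns values to an initial segment of the variables, and every total assignment is given by a chain. No chain attacks a chain, and no clause argument attacks a clause argument.

A chain undercuts $C_K$ iff its assignment satisfies $K$. In the other direction, $C_K$ undercuts every chain if $z\in\{sa,su\}$, and it rebuts every chain without undercutting it if $z=d$. In both cases,
\begin{equation}\label{eq:sat}
C_K\mbox{ $z$-attacks a chain iff the chain does not satisfy }K.
\end{equation}

{\it Case $x\notin\{u,a\}$.}
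Take $z=x$, add $\Omega$, and add $\naf c_1$ to each clause rule. The empty set is complete iff every argument has an $x$-attacker. All arguments other than chains are blocked, and so have one. By (\ref{eq:sat}), every chain has one iff $\varphi$ is unsatisfiable. Hence $T=\emptyset$ is the conclusion set of a complete extension iff $\varphi$ is unsatisfiable.

{\it Case $x\in\{u,a\}$, $y\notin\{u,a\}$.}
Take $z=y$, add $\Omega$, and add $\naf c_1$ to the rule for $s_0$. Now all arguments other than clause arguments are blocked. If $\varphi$ is unsatisfiable, then the set of clause arguments $y$-attacks every chain, by (\ref{eq:sat}). By Proposition~\ref{prop:blocked} it is complete, and its conclusion set is $\{e\}$.

If $\varphi$ is satisfiable, some chain undercuts, and hence $x$-attacks, every clause argument, and is $y$-attacked by none of them. An admissible set consists of clause arguments, so it must be empty. Hence $T=\{e\}$ is the conclusion set of a complete extension iff $\varphi$ is unsatisfiable.
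\end{proof}

Figure~\ref{fig:summary} summarises Theorems~\ref{thm:main}, \ref{thm:count} and~\ref{thm:conp}. Verification of conclusion sets has also been studied for explicitly given attack graphs with preferences~\cite{BDRW22}. In Theorem~\ref{thm:conp} the input is the program, whose attack graph may be exponentially larger.

\begin{figure}[htbp]
\centering
\renewcommand{\arraystretch}{1.5}
$\begin{array}{c|ccc|cc}
x\backslash y & a & d & sa & u & su\\\hline
a & \boxed{\Gamma_s\Gamma_s} & \Gamma_s\Gamma_s & \Gamma_s\Gamma_s & \boxed{\Gamma_s\Gamma} & \Gamma_s\Gamma\\
d & \Gamma_s\Gamma_s & \Gamma_s\Gamma_s & \Gamma_s\Gamma_s & \Gamma_s\Gamma & \Gamma_s\Gamma\\
sa & \Gamma_s\Gamma_s & \Gamma_s\Gamma_s & \mbox{none} & \Gamma_s\Gamma & \mbox{none}\\\hline
u & \boxed{\Gamma\Gamma_s} & \Gamma\Gamma_s & \Gamma\Gamma_s & \boxed{\Gamma\Gamma} & \Gamma\Gamma\\
su & \Gamma\Gamma_s & \Gamma\Gamma_s & \mbox{none} & \Gamma\Gamma & \mbox{none}
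\end{array}$
\caption{The $x/y$-fixpoints embed into the fixpoints of the operator shown. For boxed entries the embedding is always onto. For the other 17 operators shown, checking consistent models is coNP-complete.}
\label{fig:summary}
\end{figure}

Finally, for normal programs a single attack relation suffices to capture the partial stable models~\cite{WCG09}. For extended programs this is impossible if the order is to be preserved, however the arguments are chosen.

\begin{proposition}\label{prop:dung}
There is a finite program whose partial stable models have a least element, but are not order-isomorphic to the complete extensions of any argumentation framework in the sense of~\cite{Dun95}.
\end{proposition}

\begin{proof}
Take the rules $o\gets\naf o$, $f\gets p_1,p_2,p_3$ and $\neg f\gets p_1,p_2,p_3$, together with
$$p_i\gets\naf\neg p_i,\qquad\neg p_i\gets\naf o\qquad(i=1,2,3).$$
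Let $\langle T,U\rangle$ be a partial stable model. If $o\in T$, then $o\notin U$, contrary to $T\subseteq U$. So $o\notin T$ and $o\in U$, whence no $\neg p_i$ is in $T$. Also $f\in T$ iff $\neg f\in T$, so $T$ contains neither. Thus $T\subseteq\{p_1,p_2,p_3\}$.

For any such $T$, the set $\Gamma_sT$ contains $o$ and all $p_i$, and it contains $\neg p_i$ iff $p_i\notin T$. Hence $\Gamma\Gamma_sT=T$, unless $T$ contains all three atoms, in which case $f$ and $\neg f$ are added. The partial stable models are therefore ordered like the proper subsets of $\{p_1,p_2,p_3\}$. Any two of the three singletons have an upper bound, but all three have none.

Suppose that three complete extensions of a framework have pairwise upper bounds. Then their union is conflict-free and defends its members, so it is admissible. Every admissible set of a framework is contained in a preferred extension, and every preferred extension is complete~\cite{Dun95}. So the three extensions have a common upper bound.
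\end{proof}

\section{Conclusion and Further Work}

The equivalence of $u/a$-justified arguments and WFSX extends to an isomorphism between all fixpoints and all paraconsistent partial stable models. Corresponding isomorphisms exist for exactly 21 of the 25 standard pairs, and for stable extensions they exist for all 25. The conflict relation $x\cup y^{-1}$ accounts for these correspondences, for the inclusions between complete semantics, and for the equalities between preferred semantics.

For priorities we have only shown an embedding into the models of the semi-normal program. We have not described its image for a given priority relation, nor treated priorities which erase a conflict altogether. It would also be useful to extend the dialogue trees of~\cite{SS02} to a proof theory for credulous reasoning with $x/y$-models.

\appendix

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:model-arg}.]
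\begin{enumerate}
\item Call a rule {\em allowed} if it contains no $\naf L$ with $L\in V$ and, in case $w=a$, the complement of its head is not in $V$. Then $\Gamma_wV$ is the least set which contains the head of an allowed rule whenever it contains the premises. A minimal argument belongs to $\Args_w(V)$ iff all its rules are allowed.

By induction from the last rule to the first, every conclusion of such an argument is in $\Gamma_wV$. Conversely, each $L\in\Gamma_wV$ has a finite derivation by allowed rules. Listing these in reverse order gives an argument with conclusion $L$. A shortest subsequence which is an argument with conclusion $L$ is minimal, and so belongs to $\Args_w(V)$.

\item An argument $B$ $w$-attacks $A$ iff $\conc(B)\cap\vul_w(A)\neq\emptyset$.

\item Fix $A\in\Args_P$. Put $R=\Args_w(V)$, and let $R^A$ consist of the members of $R$ which $A$ does not undercut. Minimality does not depend on the surrounding program. Hence the minimal arguments of $P^A$ are exactly the minimal arguments of $P$ which $A$ does not undercut. Part 1, applied to $P$ and to $P^A$, gives
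$$\conc(R)=\Gamma_wV,\qquad\conc(R^A)=\Gamma^A_wV.$$
For $z\in\{u,a\}$, the set $R$ $z$-attacks $A$ iff $\conc(R)$ meets $\vul_z(A)$. For $z\in\{su,sa\}$, it does so iff $\conc(R^A)$ meets $\vul_{z^*}(A)$. For $z=d$, it does so iff $\conc(R)$ meets $\assm(A)$ or $\conc(R^A)$ meets $\neg\conc(A)$. In each case, $A\in N_zR$ iff $A$ satisfies the condition of Definition~\ref{def:delta}.
\end{enumerate}
\end{proof}

\begin{proposition}\label{prop:minimal}
A nonempty argument $[r_1,\dots,r_n]$ is minimal iff its heads are pairwise distinct and, for each $i>1$, the head of $r_i$ is a premise of an earlier rule.
\end{proposition}

\begin{proof}
Let the argument be minimal, as witnessed by the conclusion $L$. If two rules had the same head, deleting the earlier one would leave an argument with the same conclusions. A rule could also be deleted if its head were neither $L$ nor a premise of an earlier rule. So the heads are distinct, $r_1$ has head $L$, and every other head is a premise of an earlier rule.

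Conversely, suppose that the two conditions hold, and take a subsequence which is an argument concluding the head of $r_1$. It contains $r_1$. By induction on $i$ it contains each $r_i$, because the head of $r_i$ is a premise of an earlier rule and no other rule supplies it.
\end{proof}

\end{document}
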